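# LINEAR CONVERGENCE OF ALTERNATING PROJECTIONS FOR TWO CLASSES OF LARGE DOUBLY STOCHASTIC INVERSE SINGULAR VALUE PROBLEMS WITH PRESCRIBED ENTRIES

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen's convergence theorem for the alternating projection method, applied to the doubly stochastic inverse singular value problem with prescribed entries, assumes that the gap between successive projections tends to zero. We replace this assumption by conditions on the data and the starting point. Suppose that $n$ is large, $\sigma_1=1$, $0<\sigma_2\le c/\sqrt n$ for a small constant $c$, the root mean square of $\sigma_2,\dots,\sigma_n$ is comparable to $\sigma_2$, and the diagonal entries are within $O(\sigma_2/\sqrt n)$ of $1/n$. We construct one starting matrix from which the method converges to a solution for all such data, at a linear rate independent of $n$. We also treat random problems obtained by Sinkhorn scaling, with up to $n^{1-\varepsilon}$ prescribed entries in each row and column. Under density and variance conditions on the entry laws, the method converges from an independent random start with probability tending to one, and its contraction factor is at most a negative power of $n$.

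**Keywords** Doubly stochastic matrix, inverse singular value problem, alternating projection method, linear convergence, random matrix.

**MSC(2010)** 65F18, 15B51, 60B20, 90C26.

## 1. Introduction

In an inverse singular value problem, one looks for a matrix that has a given structure and given singular values [5]. Here the structure is double stochasticity: the matrix is nonnegative, and all its row and column sums are one. Chen [4] studied the following problem.

**DISVP-PE:** For given $1=\sigma_1\ge\sigma_2\ge\dots\ge\sigma_n\ge0$ and $g_1,\dots,g_n>0$, construct a doubly stochastic matrix with singular values $\sigma_i$ and diagonal entries $g_i$.

Following Orsi [15] and Wu and Lin [22], Chen projects alternately onto the set $\mathcal M$ of matrices with these singular values and the polytope $\mathcal K$ defined by the other constraints. An eigenvalue analogue appears in [16]. The main convergence result [4, Theorem 3.1] concerns the iterates $M_k\in\mathcal M$ and $H_k\in\mathcal K$ under the hypothesis

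$$\|M_k-H_k\|\to0. \tag{1.1}$$

Its proof produces a subsequence that converges to a solution.

The general theory does not establish (1.1). The local theorems in [7, 10, 14] assume that a solution exists and that the iteration starts near it. Zhu and Li [25] and Noll [13] obtain convergence of the whole sequence under regularity hypotheses, but the limiting gap may be positive. A recent global method for the affine inverse singular value problem [23] is shown to reach a solution under a nonsingularity assumption at an accumulation point. The results closest to ours in kind concern Gaussian phase retrieval, for which Waldspurger [21] and Zhang [24] analyze designed and random starting points.

We prove (1.1), convergence of the whole sequence, and a linear rate from the first iteration, in two settings. No solution near the starting point is assumed.

The first setting is deterministic. Fix $0<\alpha\le1$ and $\Lambda\ge1$, and consider data with

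$$\sigma_1=1,\qquad \sigma_2>0,\qquad \sum_{i=2}^n\sigma_i^2\ge\alpha n\sigma_2^2,\qquad \max_i\Big|g_i-\frac1n\Big|\le\frac{\Lambda\sigma_2}{\sqrt n}. \tag{1.2}$$

Multiple and zero singular values are allowed, and no particular distribution of the $\sigma_i$ is required. In any solution, the root mean square deviation of the entries from $1/n$ has order $\sigma_2/\sqrt n$, which explains the last condition. Theorem 3.1 shows that, for large $n$, a single starting matrix works for all such data with $\sigma_2\le c(\alpha,\Lambda)/\sqrt n$. In particular, all these problems are solvable. Under (1.2), the order $n^{-1/2}$ is the largest possible for a matrix with entries $O(1/n)$. A Gaussian start also works with probability tending to one, if the bound on $\sigma_2$ is divided by $\sqrt{\log n}$.

The second setting is modelled on the experiments in [4]. The data come from a Sinkhorn-scaled random matrix, so $\sqrt n\sigma_2$ need not be small. For the entry laws specified in Section 4, which include the uniform law on $[0,1]$, Theorem 4.1 allows $n^{1-\varepsilon}$ prescribed entries in each row and column.

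We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\circ$ for the entrywise product. Let $e$ be the vector of ones, and put

$$m=n-1,\qquad J=ee^T/n,\qquad \Pi=I-J,\qquad \mathcal X=\{X\in\mathbb R^{n\times n}:Xe=X^Te=0\}.$$

A *line* is a row or a column. For a set $S$ of positions, $A_S$ agrees with $A$ on $S$ and vanishes elsewhere. The letters $c,C$ denote positive constants independent of $n$.

Section 2 describes the two projections. Section 3 treats deterministic data, and Section 4 treats the random problems.

## 2. Reformulation

Let $\mathcal L$ be the set of positions at which values $g_{ij}$ are prescribed. For the DISVP-PE, it is the diagonal. With $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, we seek a common point of

$$\mathcal M=\{U\Sigma V^T:U,V\in\mathcal O(n)\},\qquad \mathcal K=\{H\in J+\mathcal X:H\ge0,\ H_{ij}=g_{ij}\text{ on }\mathcal L\}.$$

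**Algorithm 1** ([4]). Choose $H_0\in\mathbb R^{n\times n}$. For $k=0,1,\dots$, compute

$$M_{k+1}=P_{\mathcal M}(H_k),\qquad H_{k+1}=P_{\mathcal K}(M_{k+1}).$$

Both projections are exact throughout this paper. For $k\ge1$, set

$$W_k=H_k-M_k,\quad R_k=H_k-M_{k+1},\quad w_k=\|W_k\|,\quad r_k=\|R_k\|.$$

The definition of a projection and the convexity of $\mathcal K$ give, as in [4, Section 3],

$$r_k\le w_k,\qquad w_{k+1}^2\le\langle W_{k+1},R_k\rangle,\qquad w_{k+1}^2+\|H_{k+1}-H_k\|^2\le r_k^2. \tag{2.1}$$

**Lemma 2.1.** *Let $0<q<1$. If $w_{j+1}\le qr_j$ for $1\le j<k$, then for $1\le i\le k$ and $i\le j\le k+1$,*

$$r_i\le q^{i-1}r_1,\qquad \|H_j-H_i\|\le r_i/(1-q).$$

*If the hypothesis holds for every $k$, then $H_k$ and $M_k$ converge to a point $H_*\in\mathcal M\cap\mathcal K$, with $w_{k+1}\le qw_k$ and $\|H_k-H_*\|\le q^{k-1}r_1/(1-q)$.*

**Proof.** By (2.1), $r_{j+1}\le w_{j+1}\le qr_j\le qw_j$ for $j<k$, and $\|H_{j+1}-H_j\|\le r_j$ for all $j$. Sum the geometric series and use that both sets are closed. □

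### 2.1. The first projection

The matrix $P_{\mathcal M}(H)$ is obtained by replacing the singular values in an ordered singular value decomposition of $H$ by $\sigma_1,\dots,\sigma_n$ [22]. Our results hold for every choice of decomposition.

We call $R$ *aligned* with $Y\in\mathcal X$ if $Y=\sum y_iu_iv_i^T$ and $R=\sum\rho_iu_iv_i^T$ for some orthonormal bases $(u_i),(v_i)$ of $e^\perp$ and real coefficients. The bilinear map

$$\mathcal T_YR=(RY^T-YR^T,\ R^TY-Y^TR)$$

vanishes on aligned pairs. For arbitrary matrices it satisfies

$$\|\mathcal T_YR\|\le3\min\{\|Y\|_2\|R\|,\ \|Y\|\|R\|_2\}. \tag{2.2}$$

**Lemma 2.2.** *Let $H\in J+\mathcal X$ with $\|H-J\|_2<1$, and let $M=P_{\mathcal M}(H)$. Then $M\in J+\mathcal X$, and $H-M$ is aligned with $H-J$, with coefficients $\sigma_i(H)-\sigma_i$ for $i\ge2$. Moreover, $\|H-M\|_2\le\|H-M'\|_2$ for all $M'\in\mathcal M$.*

**Proof.** The largest singular value of $H$ is simple and contributes the term $J$. Hence the other singular vectors lie in $e^\perp$. The last assertion is Weyl's inequality. □

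### 2.2. The second projection

Since $\mathcal K\subset J+\mathcal X$, the projection $P_{\mathcal K}(M)$ is determined by $\Pi M\Pi$. It is also unchanged when entries of $M$ on $\mathcal L$ are altered.

**Lemma 2.3.** *Let $M\in J+\mathcal X$, $H=P_{\mathcal K}(M)$ and $W=H-M$. Let $\Omega$ consist of $\mathcal L$ and the zero positions of $H$.*

*(a) We have $W=\Pi N\Pi$ for some $N$ supported on $\Omega$.*

*(b) If $|\Omega|\le n^2/20$, then $W=\Pi N'\Pi$, where $N'$ has at most $21|\Omega|$ nonzero entries and $\|N'\|\le3\|W\|$.*

**Proof.** The optimality conditions give $W=xe^T+ey^T+N$ with $N$ supported on $\Omega$. As $W\in\mathcal X$, this proves (a).

Let $I_1$ and $I_2$ index the rows and columns that contain at most $n/10$ elements of $\Omega$. Each omits at most $10|\Omega|/n\le n/2$ indices. Shift $x$ and $y$ by opposite constants so that $\sum_{j\in I_2}y_j=0$. Then redefine $x$ and $y$ to be zero outside $I_1$ and $I_2$. We obtain

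$$\|W\|^2\ge\sum_{(I_1\times I_2)\setminus\Omega}(x_i+y_j)^2\ge\Big(\frac n2-\frac n5\Big)(\|x\|^2+\|y\|^2)=\frac3{10}\|xe^T+ey^T\|^2.$$

The matrix $N'=W-xe^T-ey^T$ vanishes on $(I_1\times I_2)\setminus\Omega$ and satisfies (b). □

**Lemma 2.4.** *Let $B\ge0$ have the prescribed entries, and let its line sums be within $\zeta$ of one. Suppose that each line has at most $n/10$ positions that belong to $\mathcal L$ or satisfy $B_{ij}<5\zeta/n$. Then $\operatorname{dist}(B,\mathcal K)\le5\zeta$.*

**Proof.** Put $p=e-Be$ and $p'=e-B^Te$. The correction $(pe^T+ep'^T)/n-(e^Tp)ee^T/n^2$ repairs all line sums, and its entries have modulus at most $3\zeta/n$. Delete its entries at the exceptional positions. The remaining errors in the line sums are at most $3\zeta/10$.

Repeating this indefinitely gives an exact correction. It vanishes at the exceptional positions, and its entries have modulus at most $5\zeta/n$. □

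## 3. Convergence analysis

In this section, $\mathcal L$ is the diagonal. We first observe that (1.1) can fail for a solvable problem, even on an open set of starting points.

**Example 3.1.** Let $n=3$ and $t=1/20$, and let $\Theta\in\mathcal X$ be a quarter turn of $e^\perp$. Every element of $\mathcal X$ has the form $a\Pi+b\Theta+F$ with $F$ symmetric and traceless. Its singular values on $e^\perp$ are $|\rho\pm f|$, where $\rho=\sqrt{a^2+b^2}$ and $f=\|F\|_2$. Prescribing the diagonal fixes $a$ and $F$ and leaves $b$ free.

Choose $a=t$, $f=2t$ and $\sigma=(1,5t,t)$. Then $b=\sqrt8\,t$ gives a solution. However, at a point of $\mathcal K$ with $\rho<2t$, the first projection rescales $(\rho,f)$ to $(2t,3t)$. A full iteration therefore sends $b$ to $2tb/\rho$, and $\rho^2$ to $5t^2-4t^4/\rho^2<4t^2$. At all subsequent iterates,

$$r_k^2=(3t-\rho)^2+(\rho-t)^2\ge2t^2.$$

The iteration is continuous near the point of $\mathcal K$ with $b=0$, whose singular values are distinct and positive. Thus (1.1) fails for every $H_0$ near that point.

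We now give a condition on the first iterate that excludes such behavior. For $X\in\mathcal X$ with $\|X\|_2=1$, put

$$\alpha_X=\|X\|^2/n,\qquad \Phi_X=XX^T-\alpha_XI,\qquad \Psi_X=X^TX-\alpha_XI.$$

For $\beta\ge1$, call $X$ *$\beta$-flat* if all entries of $X,\Phi_X,\Psi_X$ have modulus at most $\beta/\sqrt n$. Also set

$$\eta(X)=\max\{\|X\circ X^T\|_2,\ \|\Phi_X\circ\Psi_X\|_2\}.$$

The next proof treats sparse matrices by the argument of the discrete uncertainty principle [6].

**Lemma 3.1.** *Let $X$ be $\beta$-flat, with $\alpha_X\ge\alpha$ and $\eta(X)\le\alpha^2/24$. Let $N$ be supported on the union of the diagonal and a set $S$, where*

$$t:=\beta\sqrt{(|S|+1)/n}\le\alpha^2/24.$$

*Then $W=\Pi N\Pi$ satisfies $\|\mathcal T_XW\|\ge\frac12\sqrt\alpha\,\|W\|$.*

**Proof.** Normalize $\|N\|=1$, and write $N=D+N_1$, where $D$ is the diagonal part. The absolute entries of $N_1$ sum to at most $\sqrt{|S|}$. If $F,G$ have spectral norm at most one and entries bounded by $\beta/\sqrt n$, then the Cauchy–Schwarz inequality bounds every entry of $FDG$ by $\beta/\sqrt n$.

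Expand $\langle N,XN^TX\rangle$ and $\langle N,\Phi_XN\Psi_X\rangle$. In each, the term quadratic in $D$ is bounded by $\eta(X)$, each mixed term by $t$, and the term quadratic in $N_1$ by $t^2$. Both expressions therefore have modulus at most $\alpha^2/6$. Now

$$\langle N,\Phi_XN\Psi_X\rangle=\|X^TNX^T\|^2-\alpha_X(\|X^TN\|^2+\|NX^T\|^2)+\alpha_X^2,$$

so $\|X^TN\|^2+\|NX^T\|^2\ge5\alpha/6$. Consequently,

$$\|\mathcal T_XN\|^2=2\|X^TN\|^2+2\|NX^T\|^2-4\langle N,XN^TX\rangle\ge\alpha.$$

Each line of $N$ has at most $|S|+1$ nonzero entries, so $\|N-W\|\le\|JN\|+\|NJ\|\le2t$. By (2.2), $\|\mathcal T_XW\|\ge\sqrt\alpha-6t\ge\sqrt\alpha/2$. Finally, $\|W\|\le1$. □

**Proposition 3.1.** *Given $0<\alpha\le1$ and $\Lambda\ge1$, there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $M_1=J+\sigma_2X$, where $X$ is $\beta$-flat, $\beta\le\log n$, $\alpha_X\ge\alpha$ and $\eta(X)\le\alpha^2/24$. Suppose that*

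$$0<\beta\sigma_2\sqrt n\le c,\qquad \|g-\operatorname{diag}M_1\|\le\Lambda\sigma_2,\qquad \|g-\operatorname{diag}M_1\|_\infty\le\omega:=\frac{\Lambda\beta\sigma_2}{\sqrt n}.$$

*Then $\mathcal K\ne\emptyset$, $r_1\le2\Lambda\sigma_2$, and $w_{k+1}\le qr_k$ for all $k\ge1$, where $q=(1+\alpha/256)^{-1/2}$.*

**Proof.** We control a bounded number of iterations in the spectral norm, and the remaining ones in the Frobenius norm. Choose $k_0$ with $2\Lambda q^{k_0-1}/(1-q)\le\sqrt\alpha/24$. For small $c$ and large $n_0$, all entries of $M_1$ are at least $1/(2n)$, we have $2\sigma_2<1$, and

$$2^{k_0+2}\omega\le\min\Big\{\frac1{2n},\ \frac{\sqrt\alpha\,\sigma_2}{24}\Big\}. \tag{3.1}$$

The projection of $M\in J+\mathcal X$ onto the affine space $\{H\in J+\mathcal X:\operatorname{diag}H=g\}$ is $M+\Pi\operatorname{diag}(d)\Pi$, where

$$\big((1-2/n)I+ee^T/n^2\big)d=g-\operatorname{diag}M.$$

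For $n\ge6$, the inverse of this matrix has norm at most two on both $\ell_2$ and $\ell_\infty$.

We claim that, for $k\le k_0$, the matrix $H_k$ is the affine projection of $M_k$ and

$$\|R_k\|_2\le\|W_k\|_2\le2^k\omega,\qquad \|H_k-M_1\|_2\le2^{k+2}\omega. \tag{3.2}$$

The diagonal error of $M_k$ is at most $2^{k-1}\omega$ in $\ell_\infty$. This is the hypothesis for $k=1$, and for $k>1$ it follows by induction, since that error equals $\operatorname{diag}R_{k-1}$. The affine correction thus has spectral norm at most $2^k\omega$. Adding the preceding steps shows that the affine projection is within $2^{k+2}\omega$ of $M_1$ in that norm. By (3.1) it is nonnegative, so it equals $H_k$. Lemma 2.2 bounds $R_k$, which proves the claim. In particular, $\mathcal K\ne\emptyset$ and $r_1\le w_1\le2\Lambda\sigma_2$.

Now let $k\ge1$ be arbitrary, and assume that $w_{j+1}\le qr_j$ for $j<k$. If $k>k_0$, Lemma 2.1 gives $\|H_k-H_{k_0}\|\le\sqrt\alpha\,\sigma_2/24$. Together with (3.1) and (3.2), this shows in every case that $Y=(H_k-J)/\sigma_2$ satisfies

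$$\|Y-X\|_2\le\sqrt\alpha/12.$$

By Lemma 2.2, $M_{k+1}\in J+\mathcal X$ and $\mathcal T_YR_k=0$.

Lemma 2.1 also gives $\|H_{k+1}-M_1\|\le4\Lambda\sigma_2/(1-q)$. Each zero of $H_{k+1}$ contributes at least $(2n)^{-2}$ to the square of this distance. Its zero set $S$ therefore satisfies

$$\beta\sqrt{(|S|+1)/n}\le\frac{8\Lambda c}{1-q}+\frac{\log n}{\sqrt n}\le\frac{\alpha^2}{24}$$

for suitable $c$ and $n_0$. Lemmas 2.3(a) and 3.1, together with (2.2), now yield

$$\frac{\sqrt\alpha}4w_{k+1}\le\|\mathcal T_YW_{k+1}\|=\|\mathcal T_Y(W_{k+1}-R_k)\|\le4\|H_{k+1}-H_k\|.$$

The last inequality in (2.1) gives $(1+\alpha/256)w_{k+1}^2\le r_k^2$, completing the induction. □

It remains to find starting points that satisfy these hypotheses. A permutation of the columns takes care of $\eta$.

**Lemma 3.2.** *Let $X$ be $\beta$-flat and let $P$ be a uniformly random permutation matrix. Then $XP$ is $\beta$-flat and $\mathbb E\,\eta(XP)^4\le C\beta^8/n$.*

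**Proof.** Put $Z=XP$. Then $\Phi_Z=\Phi_X$ and $\Psi_Z=P^T\Psi_XP$, which proves flatness.

Expand the traces of the fourth powers of the symmetric matrices $Z\circ Z^T$ and $\Phi_Z\circ\Psi_Z$ as sums over $i,j,k,l$. Every term has modulus at most $\beta^8/n^4$, and there are $O(n^3)$ terms with repeated indices. The images of four distinct indices under the permutation are within total variation distance $O(1/n)$ of independent uniform indices. Hence, up to errors $O(\beta^8/n)$, the two expected traces are

$$n^{-4}\sum_{i,j,k,l\text{ distinct}}(XX^T)_{ik}^2(XX^T)_{jl}^2\qquad\text{and}\qquad n^{-4}\operatorname{tr}(\Phi_X^4)\operatorname{tr}(\Psi_X^4).$$

Both are at most $n^{-2}$. □

For flatness we use Spencer's theorem [19]: if $y_1,\dots,y_\ell\in[-1,1]^N$ and $\ell\le N$, then some choice of signs gives

$$\Big\|\sum\pm y_i\Big\|_\infty\le C\sqrt{\ell\log(2N/\ell)}.$$

Its application to trigonometric sums goes back to [19], and the halving argument below is standard in discrepancy theory. Let

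$$\mathcal S=\{s\in\mathbb R^m:1=s_1\ge\dots\ge s_m\ge0\}.$$

**Lemma 3.3.** *There are an absolute constant $\beta$ and, for each $n\ge2$, orthonormal bases $(u_i),(v_i)$ of $e^\perp$ such that $X_s=\sum s_iu_iv_i^T$ is $\beta$-flat for every $s\in\mathcal S$, and $\sup_{s\in\mathcal S}\eta(X_s)\to0$ as $n\to\infty$.*

**Proof.** The Hartley vectors

$$f_k(a)=n^{-1/2}\big(\cos(2\pi ka/n)+\sin(2\pi ka/n)\big),\qquad 1\le k\le m,$$

form an orthonormal basis of $e^\perp$, and

$$nf_k(a)f_k(b)=\cos\frac{2\pi k(a-b)}n+\sin\frac{2\pi k(a+b)}n. \tag{3.3}$$

Let $z_k\in[-1,1]^{2n}$ list $\cos(2\pi kx/n)$ and $\sin(2\pi kx/n)$ for $0\le x<n$. Choose signs $\chi_k$ with $\|\sum\chi_kz_k\|_\infty\le C\sqrt n$, and put $y_k=(z_k,\chi_kz_k)$.

We can reorder the indices so that

$$\Big\|\sum_{k\le j}y_k-\frac jm\sum_{k\le m}y_k\Big\|_\infty\le C\sqrt n\qquad(1\le j\le m). \tag{3.4}$$

To see this, take any $\ell$ of the vectors, append a coordinate equal to one, and apply Spencer's theorem. After moving $O(\sqrt{\ell\log(10n/\ell)})$ vectors, we obtain parts of sizes $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$. The sum of each part differs from its proportional share by at most $C\sqrt{\ell\log(10n/\ell)}$. Order the parts recursively and concatenate them. The largest error in a partial sum grows by at most this amount at each level, and summing over the levels gives (3.4).

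In this order, (3.3) and (3.4) bound the entries of

$$\sum_{k\le j}\chi_kf_kf_k^T\qquad\text{and}\qquad\sum_{k\le j}f_kf_k^T-\frac jm\Pi$$

by $C/\sqrt n$. Set $u_k=f_k$ and $v_k=\chi_kP^Tf_k$, where $P$ is a permutation matrix. Take convex combinations of these partial sums with weights $s_j-s_{j+1}$ and $s_j^2-s_{j+1}^2$, where $s_{m+1}=0$. Since the entries of $(\|s\|^2/m)\Pi-(\|s\|^2/n)I$ are $O(1/n)$, every $X_s$ is $\beta$-flat for an absolute $\beta$.

Flatness also gives $|\eta(X_s)-\eta(X_{s'})|\le4\beta\|s-s'\|/\sqrt n$. For each $\delta>0$, the set $\mathcal S$ has a $\delta\sqrt n$-net whose size is bounded independently of $n$, consisting of monotone step sequences with rounded values. Choose $P$ at random and apply Lemma 3.2 to the points of this net. It follows that $\sup_s\eta(X_s)\to0$ in probability. For each $n$, fix a permutation that minimizes the supremum. □

We also use concentration of measure [12, Theorem 5.17]. A function $f$ of two independent Haar matrices in $SO(m)$ that is $1$-Lipschitz in the Frobenius norm satisfies

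$$\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-cmt^2}. \tag{3.5}$$

After conditioning on orientations, this applies to $n\times m$ matrices $U,V$ whose columns are independent uniformly random orthonormal bases of $e^\perp$. Under the same conditioning, for fixed $Z$ and fixed symmetric $D$,

$$\mathbb E(UZV^T)_{ij}^2=\|Z\|^2/n^2,\qquad \mathbb E\,UDU^T=(\operatorname{tr}D/m)\Pi. \tag{3.6}$$

We can now prove the main result.

**Theorem 3.1.** *There is a sequence of matrices $H_0^{(n)}\in\mathbb R^{n\times n}$ with the following property. Given $0<\alpha\le1$ and $\Lambda\ge1$, put $q=(1+\alpha/256)^{-1/2}$. There are $c,C,n_0>0$, depending only on $\alpha$ and $\Lambda$, such that the following statements hold for $n\ge n_0$ and all data satisfying (1.2).*

*(a) If $\sigma_2\le c/\sqrt n$, then the DISVP-PE is solvable. When Algorithm 1 starts at $H_0^{(n)}$, both sequences converge to a solution $H_*$, and*

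$$\|M_{k+1}-H_{k+1}\|\le q\|M_k-H_k\|,\qquad \|H_k-H_*\|\le C\sigma_2q^k\qquad(k\ge1).$$

*(b) If $\sigma_2\le c/\sqrt{n\log n}$ and $H_0=ee^T+\Pi G\Pi$, where $G$ has independent standard Gaussian entries, then the same conclusions hold with probability at least $1-o(1)$. The bound $o(1)$ depends only on $n,\alpha,\Lambda$.*

**Proof.** Put $s_i=\sigma_{i+1}/\sigma_2$.

For (a), use the bases of Lemma 3.3 to define

$$H_0^{(n)}=J+\sum_{i=1}^m(1-i/n)u_iv_i^T.$$

Its singular values are positive and distinct, so $M_1=J+\sigma_2X_s$. For large $n$, Proposition 3.1 applies with $\Lambda+\beta$ in place of $\Lambda$. Lemma 2.1 gives the conclusions.

For (b), we have $\|G\|_2<n$ with probability tending to one. On that event $M_1=J+\sigma_2X$, where $X=U\operatorname{diag}(s)V^T$ and the singular bases $U,V$ of $\Pi G\Pi$ are independent and uniform. Apply (3.5) and (3.6) to the entries of $X$, $XX^T$ and $X^TX$, and to $\|\operatorname{diag}X\|$. With probability tending to one, $X$ is $C\sqrt{\log n}$-flat and $\|\operatorname{diag}X\|\le2$.

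The law of $X$ is invariant under column permutations. Hence Lemma 3.2 gives $\eta(X)\to0$ in probability, uniformly in $s$. Apply Proposition 3.1 with $\Lambda+2$ in place of $\Lambda$, and then Lemma 2.1. □

The signs used to construct $H_0^{(n)}$ can be computed by the randomized method of Lovett and Meka [11]. The proof of Lemma 3.3 shows that a random permutation suffices with probability tending to one.

## 4. Random test problems

Examples 4.1 and 4.3 of [4] take their data from a Sinkhorn-scaled matrix and use a random start. We analyze the following model of that procedure.

Call a probability law *regular* if it is supported on a compact interval in $[0,\infty)$ and has a density bounded above and below by positive constants there. Its *coefficient of variation* is its standard deviation divided by its mean. Fix regular laws $\mu,\mu_0$ with coefficients of variation $\vartheta\le\vartheta_0$. For example, both may be uniform on $[0,1]$.

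Let $A$ and $H_0$ be independent matrices with independent entries of laws $\mu$ and $\mu_0$, respectively. By Sinkhorn's theorem [18], there is a unique doubly stochastic matrix $\bar H=D_1AD_2$ with $D_1,D_2$ positive diagonal. The data are the singular values of $\bar H$ and its entries on a deterministic set $\mathcal L$.

We write $\xi\prec t$ if $\mathbb P(\xi>n^\delta t)\to0$ for every $\delta>0$. When such a bound concerns entries or lines, it refers to their maximum. Besides Hoeffding's inequality, we use the following results. In (i) and (ii), $\Xi$ is an $n\times n$ matrix with independent entries of mean zero and variance one, each Gaussian or a standardized copy of $\mu$ or $\mu_0$. We put $X=\Pi\Xi\Pi/\sqrt n$.

**(i) Norm and concentration** [20]. We have $\mathbb E\|\Xi\|_2^2\le Cn$. Every $1$-Lipschitz function of $\Xi$ exceeds its median by $t$ with probability at most $2e^{-ct^2}$. The latter follows from Gaussian concentration, since a regular law is a Lipschitz image of a Gaussian law.

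**(ii) Rigidity** [1, (1.13)], [2, Theorem 2.10]. Let $\gamma_1\ge\dots\ge\gamma_n$ be the $n$-quantiles of the density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. Then $\max_i|\sigma_i(\Xi/\sqrt n)-\gamma_i|\prec n^{-2/3}$. By interlacing, the same estimate holds for $X$.

**(iii) Spectrum universality** [3]. Let $Z=Z_0+\sum Z_i$ be self-adjoint of order $d$, where $Z_0$ is deterministic and the $Z_i$ are independent, centered and self-adjoint, with $\|Z_i\|_2\le\rho$. Put

$$v^2=\|\mathbb E(Z-Z_0)^2\|_2,\qquad v_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E|\langle x,(Z-Z_0)y\rangle|^2.$$

With probability at least $1-de^{-t}$, the spectra of $Z$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance $C(v_*t^{1/2}+\rho^{1/3}v^{2/3}t^{2/3}+\rho t)$.

**(iv) Dimension reduction** [8]. Given $2n$ vectors and $0<\delta<1/2$, there is a linear map into dimension at most $C\delta^{-2}\log n$ that changes each inner product $\langle x,y\rangle$ among them by at most $\delta\|x\|\|y\|$.

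We also need an elementary observation. Let $\phi$ be a seminorm, and let $R=\sum\rho_iu_iv_i^T$ be an ordered singular value decomposition. Summation by parts and the bound $(\sqrt k-\sqrt{k-1})^2\le1/k$ show that

$$\phi\Big(\sum_{i\le k}u_iv_i^T\Big)\le t\sqrt k\ \text{ for all }k\quad\Longrightarrow\quad\phi(R)\le t\sqrt{1+\log n}\,\|R\|. \tag{4.1}$$

### 4.1. Aligned matrices on sparse sets

We show that a matrix aligned with any small perturbation of $X$ has little mass on any sparse set of positions. For a related property of single eigenvectors, see [17]. In this subsection, the entries of $\Xi$ are standardized copies of $\mu$ or $\mu_0$, and $h=n^{-a}$ for a fixed $0<a\le1/100$.

**Lemma 4.1.** *For large $n$ and each fixed $S$ with $|S|\le hn^2$, with probability at least $3/4$,*

$$\|R_S\|^2\le Ch(\log n)^2\|R\|^2+h^{-2}\|\mathcal T_XR\|^2\qquad\text{for all }R\in\mathcal X. \tag{4.2}$$

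**Proof.** First replace $\Xi$ by a Gaussian matrix. Then $X=U\operatorname{diag}(s)V^T$, with independent uniform bases $U,V$ that are independent of $s$. By (ii), with probability tending to one, every set $I_p=\{i:ph\le s_i<(p+1)h\}$ has at most $Chn$ elements. Condition on such an $s$ and on the orientations.

For $R=UZV^T$, direct expansion gives

$$\|\mathcal T_XR\|^2=\sum_{i,j}\big[(s_i^2+s_j^2)(Z_{ij}^2+Z_{ji}^2)-4s_is_jZ_{ij}Z_{ji}\big]\ge2\sum_{i,j}(s_i-s_j)^2Z_{ij}^2.$$

For $l\in\{-1,0,1\}$, let $Z^{(l)}$ be the restriction of $Z$ to $\bigcup_pI_p\times I_{p+l}$. The rest of $Z$ has squared norm at most $\|\mathcal T_XR\|^2/(2h^2)$.

Each $Z^{(l)}$ has a singular value decomposition in which every rank-one term is supported on one block. Consider the rank-$k$ partial isometries of this form. Choosing the $k$ blocks and approximating the singular vectors gives a $1/n$-net of this family with at most $\exp(Chnk\log n)$ elements. By (3.5), (3.6) and a union bound, with probability tending to one, all these partial isometries $Z'$, for all $k$ and $l$, satisfy

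$$\|(UZ'V^T)_S\|\le C\sqrt{hk\log n}.$$

By (4.1), $\|(UZ^{(l)}V^T)_S\|\le C\sqrt h\log n\,\|Z^{(l)}\|$. This proves (4.2) in the Gaussian case, with probability tending to one.

For the general case, consider the operator

$$\mathcal A_X:R\longmapsto(R,\ R-R_S,\ h^{-1}\mathcal T_XR),\qquad R\in\mathcal X.$$

All its singular values are at least one, and (4.2) says that their squares are at least $2-Ch(\log n)^2$. Its self-adjoint dilation has order $O(n^2)$ and is affine in the entries of $\Xi$. By (2.2) and (i), the parameters in (iii) satisfy $v\le C/h$ and $v_*,\rho\le C/(h\sqrt n)$.

Taking $t=C\log n$, we find that, with probability tending to one, its spectrum is within $Ch^{-1}n^{-1/6}\log n\le h$ of the Gaussian one. The least singular value of $\mathcal A_X$ is at least one, so it must be within $h$ of a positive point of that spectrum. This gives (4.2) with a larger $C$. □

Call $X$ *$h$-spread* if

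$$\|R_S\|\le h^{1/3}\|R\|$$

whenever $|S|\le h^{25}n^2$ and $R$ is aligned with some $Y\in\mathcal X$ satisfying $\|Y-X\|_2\le h^2$. There are too many sets $S$ for a direct union bound, so we first reduce their number.

**Proposition 4.1.** *With probability tending to one, $X$ is $h$-spread.*

**Proof.** Put $\lambda=h^{-4}$ and $t_k=\lambda^3\sqrt k/n$. We construct a deterministic family $\mathcal F_k$ of sets, each of size at most $hn^2$, such that

$$\log|\mathcal F_k|\le Ch^4nk(\log n)^2. \tag{4.3}$$

For every rank-$k$ partial isometry $R$, some $F\in\mathcal F_k$ will contain all positions with $|R_{ij}|>t_k$.

Write $R_{ij}=\langle x_i,y_j\rangle$, where the vectors have norm at most one and $\sum\|x_i\|^2=\sum\|y_j\|^2=k$. Call a line heavy if its vector has squared norm greater than $\lambda k/n$. There are at most $2n/\lambda$ heavy lines, and we include them all in $F$. If $k\le\lambda^4$, the other entries have modulus at most $\lambda k/n\le t_k$, so nothing more is needed.

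If $k>\lambda^4$, apply (iv) with $\delta=\lambda^2/(4\sqrt k)$ and round the resulting coordinates to multiples of $n^{-4}$. Outside the heavy lines, the new inner products approximate $R_{ij}$ within $t_k/3$. Add to $F$ the positions there at which the approximation exceeds $2t_k/3$ in modulus. They include all remaining entries larger than $t_k$, and there are at most $9k/t_k^2=9n^2/\lambda^6$ of them.

The set $F$ is determined by the heavy lines and, in the second case, by at most $Cnk\lambda^{-4}\log n$ rounded coordinates in $[-2,2]$. This proves (4.3).

For $F\in\mathcal F_k$, define

$$f_{F,k}(X)=\sup\big\{\|R_F\|-h^{-1}\|\mathcal T_XR\|:\ R\in\mathcal X,\ \|R\|_2\le1,\ \|R\|\le\sqrt k\big\}.$$

By Lemma 4.1, its median is at most $C\sqrt{hk}\log n$. By (2.2), it is $3/(h\sqrt n)$-Lipschitz in $\Xi$. It therefore exceeds its median by $\sqrt{hk}$ with probability at most $2e^{-ch^3nk}$. In view of (4.3), with probability tending to one,

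$$f_{F,k}(X)\le C\sqrt{hk}\log n\qquad\text{for all }k\text{ and }F\in\mathcal F_k.$$

On this event, let $R$ be a rank-$k$ partial isometry aligned with $Y$, where $\|Y-X\|_2\le h^2$. Then $\|\mathcal T_XR\|=\|\mathcal T_{X-Y}R\|\le3h^2\sqrt k$. For its set $F$ and any $S$ with $|S|\le h^{25}n^2$,

$$\|R_S\|\le\|R_F\|+t_k\sqrt{|S|}\le C\sqrt{hk}\log n.$$

A general matrix aligned with $Y$ has a singular value decomposition for which the partial isometries in (4.1) are aligned with $Y$. The result follows because $C\sqrt h(\log n)^{3/2}\le h^{1/3}$ for large $n$. □

### 4.2. Convergence from a random start

**Lemma 4.2.** *Fix $0<a\le1/100$ and let $n$ be large. Let $X\in\mathcal X$ be both $n^{-a}$-spread and $n^{-a/10}$-spread, with $\|X\|_2\le3$. Suppose that $0<\theta\le1/5$ and*

$$\|H_1-J-\theta X\|_2\le n^{-2a}\theta,\qquad \|R_1\|_2\le n^{-2a}\theta,\qquad r_1\le n^{a/10}\theta.$$

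*Suppose also that at most $n^{2-26a}$ positions belong to $\mathcal L$ or satisfy $(H_1)_{ij}\le\theta n^{-3/4}$. Then $w_{k+1}\le3n^{-a/30}r_k$ for all $k\ge1$.*

**Proof.** We use induction on $k$. Lemma 2.1 gives $\|H_{k+1}-H_1\|\le2r_1$. Hence $\mathcal L$ and the zeros of $H_{k+1}$ occupy at most

$$n^{2-26a}+4n^{3/2+a/5}\le n^{2-25a}/21$$

positions.

Let $h$ be either $n^{-a}$ or $n^{-a/10}$, and suppose that $\|H_k-J-\theta X\|_2\le h^2\theta$. By Lemmas 2.2 and 2.3(b), and (2.1),

$$w_{k+1}^2\le\langle N',R_k\rangle\le3h^{1/3}w_{k+1}r_k.$$

For $k=1$ we may take $h=n^{-a}$. This proves the assertion and gives $w_2\le3n^{-7a/30}\theta$. For $k\ge2$, Lemma 2.1 gives $\|H_k-H_2\|\le2w_2$. Thus

$$\|H_k-J-\theta X\|_2\le2n^{-2a}\theta+3w_2\le n^{-a/5}\theta,$$

and we may take $h=n^{-a/10}$. □

**Theorem 4.1.** *Let $\mu,\mu_0$ be regular laws with $\vartheta\le\vartheta_0$, and generate the data and $H_0$ as above. Fix $0<\varepsilon\le1/4$, and suppose that $\mathcal L$ has at most $n^{1-\varepsilon}$ positions in each line. With probability tending to one, both sequences in Algorithm 1 converge to a solution $H_*$, and, with $q_n=n^{-\varepsilon/6000}$,*

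$$\|M_{k+1}-H_{k+1}\|\le q_n\|M_k-H_k\|,\qquad \|H_k-H_*\|\le q_n^k\qquad(k\ge1).$$

**Proof.** All estimates below hold with probability tending to one. Positive rescaling affects neither $P_{\mathcal M}(H_0)$ nor $\bar H$. We may therefore assume that

$$H_0=J+\vartheta_0\Xi/n,\qquad A=J+\vartheta\bar\Xi/n,$$

where the entries of $\Xi,\bar\Xi$ are standardized. The matrix $B=J+\vartheta\Xi/n$ is nonnegative because $\vartheta\le\vartheta_0$.

Let $\tilde\Xi$ equal $\bar\Xi$ on $\mathcal L$ and $\Xi$ elsewhere, and put $\tilde B=J+\vartheta\tilde\Xi/n$. The entries of $\tilde\Xi$ are again independent. Define $X,\bar X,\tilde X$ from $\Xi,\bar\Xi,\tilde\Xi$ as before, and set

$$\theta=\vartheta/\sqrt n,\qquad b=\varepsilon/26,\qquad \Delta=n^{-1/2-b/3}.$$

We will verify the hypotheses of Lemma 4.2 for $\tilde X$.

*Step 1: The data.* We estimate the scaling factors; compare [9]. Put $Z=A-J$. Then $\|Z\|_2\le Cn^{-1/2}$ and $\|Ze\|_\infty+\|Z^Te\|_\infty\prec n^{-1/2}$.

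For $y$ with $e^Ty=n$ and $\|y-e\|\le\log n$, define $x=1/(Ay)$ and $z=1/(A^Tx)$ entrywise. The columns of $A$ have norm $O(n^{-1/2})$, and

$$Ay-e=Ze+Z(y-e),\qquad A^Tx-e=Z^Te+A^T(x-e).$$

It follows successively that $x$, $z$ and $nz/(e^Tz)$ differ from $e$ by $O(1)$ in $\ell_2$ and by $\prec n^{-1/2}$ in $\ell_\infty$. Brouwer's theorem gives a fixed point $y=nz/(e^Tz)$. The matrix $\operatorname{diag}(x)A\operatorname{diag}(y)$ has unit row sums and equal column sums, so it is $\bar H$. Since

$$\bar H-J=(\Pi x)(\Pi y)^T/n+\Pi\operatorname{diag}(x)Z\operatorname{diag}(y)\Pi,$$

we have $\|\bar H-J-\theta\bar X\|_2\prec1/n$. Using (ii), we obtain

$$\max_{i,j}|\bar H_{ij}-A_{ij}|\prec n^{-3/2},\qquad \max_{i\le m}|\sigma_{i+1}-\theta\gamma_i|\prec1/n. \tag{4.4}$$

*Step 2: The first projection.* Write $H_0=suv^T+H'$ and $M_1=uv^T+M'$, where $u,v$ are the positive leading singular vectors of $H_0$. Then $1/2\le s\le2$, and $\|H'\|_2,\|M'\|_2\le Cn^{-1/2}$. Also $\|\Pi u\|=\|\Pi H_0v\|/s\le Cn^{-1/2}$, and likewise for $v$.

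Let $Q_1,Q_2$ be the plane rotations taking $u,v$ to $e/\sqrt n$. They satisfy $\|Q_i-I\|\le Cn^{-1/2}$. The matrices $Q_1H'Q_2^T$ and $Q_1M'Q_2^T$ belong to $\mathcal X$, and

$$\|\Pi H_0\Pi-Q_1H'Q_2^T\|+\|\Pi M_1\Pi-Q_1M'Q_2^T\|\le C/n.$$

Put $Y=(\sqrt n/\vartheta_0)Q_1H'Q_2^T$ and $M^\circ=J+Q_1M'Q_2^T$. Then

$$\|Y-X\|\le Cn^{-1/2},\qquad \|H_1-P_{\mathcal K}(M^\circ)\|\le C/n. \tag{4.5}$$

The matrix $R^\circ=M^\circ-J-\theta Y$ is aligned with $Y$. By (ii) and (4.4), $\|R^\circ\|_2\prec1/n$.

Consider

$$E=M^\circ-B=R^\circ+\theta(Y-X)+(J+\theta X-B).$$

By Hoeffding's inequality, the last term has entries $\prec n^{-3/2}$. Multiplication by $\Pi$ on both sides annihilates it. Hence every line of $E$ has Euclidean norm $\prec1/n$, and $\|\Pi E\Pi\|_2\prec1/n$. Since $X$ is $n^{-b}$-spread by Proposition 4.1, we also have

$$\max_{|S|\le n^{2-25b}}\|E_S\|\prec\Delta. \tag{4.6}$$

*Step 3: The second projection.* Let $S_0=\{(i,j):M^\circ_{ij}<n^{-5/4}\}$. At each such position, either $B_{ij}<2n^{-5/4}$ or $|E_{ij}|>n^{-5/4}$. The variables $nB_{ij}$ are independent and nonnegative, with bounded density. Thus each line contains $\prec n^{3/4}$ elements of $S_0$. In particular, (4.6) applies to $S_0\cup\mathcal L$.

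Let $\hat M$ equal $\bar H$ on $\mathcal L$ and $M^\circ$ elsewhere. Then $P_{\mathcal K}(\hat M)=P_{\mathcal K}(M^\circ)$, and

$$\hat M-M^\circ=(A-B)_{\mathcal L}+(\bar H-A)_{\mathcal L}-E_{\mathcal L}.$$

The line sums of these three terms have modulus $\prec n^{-1/2-\varepsilon/2}$, by Hoeffding's inequality, (4.4) and the Cauchy–Schwarz inequality, respectively.

Since $B\ge0$, the negative part of $\hat M$ is bounded entrywise by $|E_{S_0}|$. Its norm is therefore $\prec\Delta$, and its line sums are $\prec n^{-5/8}$. Lemma 2.4 now applies to $\max(\hat M,0)$ with $\zeta\prec\Delta$, because $5\zeta/n\le n^{-5/4}$. Hence $\operatorname{dist}(\hat M,\mathcal K)\prec\Delta$.

We have $\hat M=\tilde B+E+(\bar H-A)_{\mathcal L}-E_{\mathcal L}$. Thus (4.4)–(4.6) give

$$H_1=\tilde B+E+E',\qquad \|E'\|\prec\Delta.$$

*Step 4: The remaining iterations.* It follows that

$$H_1-J=\theta\tilde X+\Pi E\Pi+\Pi E'\Pi.$$

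Apply Weyl's inequality to the second term and the Hoffman–Wielandt inequality to the third. With (ii), (4.4) and Lemma 2.2, we obtain

$$\|H_1-J-\theta\tilde X\|_2\prec\Delta,\qquad \|R_1\|_2\prec\Delta,\qquad r_1\prec n^{-1/2}.$$

Also $\|H_1-\tilde B\|\prec n^{-1/2}$, and the number of entries of $\tilde B$ not exceeding $2\theta n^{-3/4}$ is $\prec n^{7/4}$. Hence the number of entries of $H_1$ not exceeding $\theta n^{-3/4}$ is $\prec n^{7/4}$.

Take $a=b/7$, so that $2a<b/3$ and $26a=\varepsilon/7$. By (ii) and Proposition 4.1, all hypotheses of Lemma 4.2 hold for $\tilde X$. Finally, $3n^{-a/30}\le q_n$ and $r_1/(1-q_n)\le q_n$ for large $n$. Lemma 2.1 completes the proof. □

## 5. Conclusion

For two classes of large problems, we have derived the hypothesis (1.1) of [4] from the data and the starting point, and proved linear convergence of the whole sequence to a solution. Theorem 3.1 also gives a sufficient condition for solvability of the DISVP-PE.

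The constants and exponents have not been optimized, so the theorems make no numerical prediction at the sizes tested in [4]. Example 3.1 shows that convergence to a solution from almost every start cannot hold for all solvable data. We leave open whether the factor $\sqrt{\log n}$ can be removed for the Gaussian start, and whether a fixed positive proportion of the entries can be prescribed in Theorem 4.1.
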